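# Sparse Coding Is Universal for Unconstrained Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Convex Optimization with an unbounded domain and a time-varying comparator, every algorithm must favor some comparator sequences over others. Zhang, Cutkosky and Paschalidis proposed to encode this preference in a dictionary, so that the regret is bounded by the cost of a sparse representation of the comparator. This paper proves a converse: every achievable regret bound has this form.

For any online algorithm there is a weighted dictionary on which sparse coding matches its regret up to a factor $O(\sqrt d)$, at every comparator and every horizon. In dimension one, the factor is an absolute constant. With a data-dependent dictionary, the factor is $O(\log T)$, in any dimension and for any norm. Both factors are optimal. In particular, for $d=T$ there is a comparator class with $O(\sqrt T)$ regret on which every fixed dictionary or kernel bound is linear in $T$. We also obtain, in dimension one, a single complexity measure that is optimal at every individual comparator against all computable algorithms.

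## 1 Introduction

A forecaster in a changing environment needs an opinion on how the environment changes. It may expect slow drift, rare jumps or periodicity. This paper asks which opinions can be turned into guarantees, and whether one algorithmic principle realizes all of them.

We work in Online Convex Optimization (OCO) with 1-Lipschitz losses. In round $t$:

1. The algorithm $\mathcal A$ predicts $x_t\in\mathbb R^d$.
2. The environment reveals a gradient $g_t$ with $\|g_t\|_2\le1$.
3. The algorithm pays $\langle g_t,x_t\rangle$.

The *unconstrained dynamic regret* against a sequence $u=u_{1:T}$ in $\mathbb R^d$ is
$$R^{\mathcal A}_T(u)=\sup_{g_{1:T}}\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$
Linear losses and deterministic algorithms lose no generality here. Convex losses can be linearized, and a random prediction can be replaced by its mean.

Call $\mathcal A$ *$\varepsilon$-safe*, for $\varepsilon>0$, if $R_T^{\mathcal A}(0)\le\varepsilon$ for all $T$. This is the usual normalization in unconstrained learning. An algorithm designed for one horizon $T$ is $\varepsilon$-safe for any positive $\varepsilon\ge R^{\mathcal A}_T(0)$, once it predicts zero after round $T$.

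The function $R_T^{\mathcal A}$ cannot be small everywhere. Existing work therefore proceeds one complexity measure at a time, using for example the path length [JC22], a quadratic form [JO24] or a kernel norm [JROC25]. The sparse coding framework of [ZCP23] covers many measures at once. It takes a dictionary of sequences, runs a static learner along each of them, and adds their predictions.

That paper leaves open how far the framework reaches. It notes that optimality requires comparing whole functions of $u$, and it asks about other complexity measures and about the benefit of data-dependent dictionaries. Behind these is one question:

> Can some algorithm achieve a dynamic regret bound that sparse coding cannot?

### 1.1 Contribution

We determine the factor that sparse coding loses against an arbitrary algorithm.

1. **Fixed dictionaries are universal in fixed dimension.** Let $\mathcal S_{\mathcal H}(u)$ be the sparse coding bound of a weighted dictionary $\mathcal H$. For every $\varepsilon$-safe $\mathcal A$ there is one $\mathcal H$ such that
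$$\mathcal S_{\mathcal H}(u)\le C\sqrt d\,\big(R_T^{\mathcal A}(u)+\varepsilon\big)\qquad\text{for all }T\text{ and }u_{1:T}.$$
No logarithmic factor is hidden.

2. **Data-dependent dictionaries are universal in every dimension.** They replace $\sqrt d$ by $\log(2T)$, for any norm on the gradients. The dictionary is explicit: its features come from running $\mathcal A$ with the signs of the gradients changed.

3. **Both factors are optimal.** The first lower bound shows that data dependence can reduce the regret from $T$ to $\sqrt T$. It also applies to the bounds of the static reductions in [JO24, JROC25].

| Dictionary | Factor lost | Upper bound | Lower bound |
|---|---|---|---|
| Fixed, $d=1$ | $\Theta(1)$ | Theorem 1 | Lemma 1 |
| Fixed, $d\le T$ | $\Theta(\sqrt d)$ | Theorem 1 | Theorem 3 |
| Data-dependent, worst case over $d$ | $\Theta(\log T)$ | Theorem 2 | Theorem 4 |

These results concern which guarantees exist. The dictionaries can be exponentially large, and we make no claim of computational efficiency.

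### 1.2 Related work

**Unconstrained dynamic regret.** Following [JC22, ZCP23], Jacobsen and Orabona [JO24] described a frontier of bounds $\|u\|_M\sqrt{\operatorname{tr}M^{-1}}$ indexed by positive definite matrices $M$. This was extended to kernels in [JROC25]. Quadratic bounds are only part of the full frontier. For $d=1$ we have $\operatorname{tr}M\operatorname{tr}M^{-1}\ge T^2$, so each such bound is at least $\sqrt T$ on some member of any orthonormal basis. Sparse coding on that basis pays $O(\sqrt{\log T})$ on all its members.

**Achievability and universality.** Cover [Cov67] characterized achievable bounds in binary prediction by an expectation over random signs. Foster, Rakhlin and Sridharan [FRS15] gave general sufficient conditions through offset sequential complexities. These results test a proposed bound, whereas we describe the form of all achievable bounds. Srebro, Sridharan and Tewari [SST11] showed that mirror descent attains static minimax rates up to logarithmic factors. Our comparison holds at each comparator separately.

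**Suprema of random processes.** The deep input to Theorem 1 is the Bernoulli theorem of Bednorz and Latała [BL14], together with Talagrand's convex hull theorem [Tal21]. Our step is to turn these statements about one set into a statement about a whole regret function. The convex-order comparisons of [vH25, BM26] are related dual statements. Theorems 2–4 use none of these results.

**Sequential complexities.** Lemma 2 is an algorithmic form of the symmetrization in [RST15]. Block, Dagan and Rakhlin [BDR21] chain with fractional covers, which they bound through fat-shattering dimensions. We obtain such covers directly from a regret guarantee. Building experts by running a learner on hypothetical labels goes back to [BPS09]. Our entropy argument is in the spirit of the Bayesian proofs in [Zad26, LZ26].

### 1.3 Notation

For a sequence $r=(r_t)$ of vectors, $\|r\|_1=\sum_t\|r_t\|_2$ and $\|r\|_2^2=\sum_t\|r_t\|_2^2$. Logarithms are natural unless a base is shown. The letter $C$ denotes a positive absolute constant that may change between occurrences.

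## 2 The weighted sparse coding framework

This section treats fixed dictionaries. Section 2.1 adds prior weights to the framework of [ZCP23], and Section 2.2 shows that the result is universal.

### 2.1 Setting

A *weighted dictionary* $\mathcal H$ is a countable family of features $h_n=(h_{t,n})_{t\ge1}$ with $h_{t,n}\in\mathbb R^d$ and $\|h_n\|_2\le1$. Each feature has a weight $w_n>0$, and $\sum_nw_n<\infty$. Define
$$\varphi(c,w)=|c|\sqrt{\log(e+|c|/w)},$$
$$\mathcal S_{\mathcal H}(u)=\sum_nw_n+\inf_{(c_n)}\Big\{\sum_n\varphi(c_n,w_n)+\Big\|u-\sum_nc_nh_{1:T,n}\Big\|_1\Big\}.\tag{1}$$
The infimum is over finitely supported coefficients. So $\mathcal S_{\mathcal H}$ is essentially a weighted $\ell_1$ norm of the coefficients plus a reconstruction error.

**Algorithm 1 (weighted sparse coding).** For $\eta\in\mathbb R$ put
$$b_{t,n}(\eta)=\tanh(\eta\|h_{t,n}\|_2)\,\frac{h_{t,n}}{\|h_{t,n}\|_2},$$
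with $b_{t,n}=0$ if $h_{t,n}=0$. In round $t$, predict
$$x_t=\sum_nw_n\,\mathbb E_{\eta\sim N(0,1)}\Big[b_{t,n}(\eta)\prod_{s<t}\big(1-\langle g_s,b_{s,n}(\eta)\rangle\big)\Big].$$

The $n$-th summand is a scalar multiple of $h_{t,n}$. This is therefore the algorithm of [ZCP23], with a standard mixture betting strategy [Rob70, MO14, OP16] as its static subroutine.

**Lemma 1.** *Algorithm 1 has regret at most $4\mathcal S_{\mathcal H}(u)$ for all $T$ and $u_{1:T}$.*

With $N$ features of weight $\varepsilon/N$, this is [ZCP23, Theorem 1] with an explicit logarithm.

### 2.2 Main result

**Theorem 1 (Universality).** *For every $\varepsilon$-safe algorithm $\mathcal A$ on $\mathbb R^d$ there is a weighted dictionary $\mathcal H$ such that, for all $T$ and $u_{1:T}$,*
$$\mathcal S_{\mathcal H}(u)\le C\sqrt d\,\big(R^{\mathcal A}_T(u)+\varepsilon\big).$$

Together with Lemma 1, this identifies the achievable bounds in fixed dimension. Up to constant factors and the additive $\varepsilon$, they are exactly the functions that dominate some $\mathcal S_{\mathcal H}$. In [ZCP23], a complexity measure is likened to a Bayesian prior. By Theorem 1, every achievable measure does come from a prior on features, namely $w_n/\sum_mw_m$.

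**Proof sketch.** Let $U_k$ be the set of comparators with regret at most $2^k\varepsilon$. Against random signs, the wealth of $\mathcal A$ is a nonnegative martingale. So with probability $1-O(2^{-k})$, no member of $U_k$ correlates strongly with the signs. We apply the Bernoulli theorem to $2^k$ disjoint copies of $U_k$, and keep a copy on which the leading features are small. This gives a dictionary for $U_k$ that tolerates weights of order $2^{-k}$. The dictionaries for all $k$ can then be merged at constant cost.

**An optimal measure for individual sequences.** Different algorithms favor different comparators, so one might expect that no complexity measure is best. In dimension one there is a best one, in the same sense in which Kolmogorov complexity is the best description length [LV19].

Let $\mathcal H^*_T$ consist of all $q\in\mathbb Q^T$ with $\|q\|_2\le1$. Give $q$ the weight $2^{-K(q\mid T)}$, where $K$ is prefix complexity. By Kraft's inequality the weights sum to at most one. Write $\mathcal S^*=\mathcal S_{\mathcal H^*_T}$. By Lemma 1, regret $4\mathcal S^*(u)$ is achievable, although not computably.

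**Corollary 1 (Instance optimality).** *Let $d=1$. Suppose $\mathcal A$ is given $T$ and satisfies $R_T^{\mathcal A}(0)\le1$. Suppose also that its predictions on $\pm1$ gradients are rational numbers computable from $T$ and the history. Then there is a constant $C_{\mathcal A}$ such that, for all $T$ and all $u\in\mathbb R^T$,*
$$\mathcal S^*(u)\le C_{\mathcal A}\big(R_T^{\mathcal A}(u)+1\big).$$

Upper bounds in terms of description length are known [KP11]. Corollary 1 is a regret lower bound that holds at every sequence.

**Transferring properties.** Theorem 1 also passes properties of sparse coding to arbitrary bounds. For example, suppose $g_t$ can only be used from round $t+D$ on. Interleaving $D$ copies of $\mathcal A$ gives regret $D\cdot R_T^{\mathcal A}(u)$. Going through a dictionary reduces $D$ to $\sqrt D$ in fixed dimension.

**Corollary 2 (Delays).** *For every $\varepsilon$-safe $\mathcal A$, some algorithm with delay $D$ has regret at most $C\sqrt{dD}\,(R_T^{\mathcal A}(u)+\varepsilon)$ for all $T$ and $u_{1:T}$.*

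## 3 Data-dependent dictionaries

We now remove the dependence on the dimension. Section 3.1 introduces features that react to the data. Section 3.2 gives their universality and both lower bounds.

### 3.1 Causal features

In Lemma 2 and Theorem 2, the gradients may range over the unit ball $\mathbb B$ of any norm on $\mathbb R^d$. Think of a gradient as a sign times a *direction* $z_t\in\mathbb B$. The loss of a comparator depends on $u$ only through the scalar sequence
$$z\cdot u=(\langle z_t,u_t\rangle)_{t\le T},$$
so it suffices to represent this sequence.

A *causal feature* is a sequence of functions $h_t:\mathbb B^t\to\mathbb R$ with $\sum_th_t(z_{1:t})^2\le1$ for every $z$. A *causal dictionary* $\mathcal H$ is a countable family of causal features with fixed, summable, positive weights. For each $z$, it gives a scalar weighted dictionary $\mathcal H(z)$. Define
$$\mathcal C_{\mathcal H}(u)=\sup_{z\in\mathbb B^T}\mathcal S_{\mathcal H(z)}(z\cdot u).\tag{2}$$
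In the Euclidean case, a fixed feature gives the causal feature $\langle z_t,h_t\rangle$, and then $\mathcal C_{\mathcal H}\le\mathcal S_{\mathcal H}$.

A causal feature may use the current direction, which an OCO algorithm has not yet seen. This costs only a constant factor.

**Lemma 2.** *For every causal dictionary $\mathcal H$, some OCO algorithm has regret at most $16\,\mathcal C_{\mathcal H}(u)$ for all $T$ and $u_{1:T}$.*

The algorithm runs Algorithm 1 on symmetrized gradients, and uses linear programming to turn its scalar predictions into a vector.

### 3.2 Main result

**Theorem 2 (Dimension-free universality).** *For every $d$, every norm and every $\varepsilon$-safe algorithm $\mathcal A$, there is a causal dictionary $\mathcal H$ such that, for all $T$ and $u_{1:T}$,*
$$\mathcal C_{\mathcal H}(u)\le C\log(2T)\,\big(R_T^{\mathcal A}(u)+\varepsilon\big).$$

**Proof sketch.** Fix the directions and run $\mathcal A$ with random signs. Bias each sign according to the gap between the algorithm's prediction and the comparator. The regret guarantee then forces the predictions toward the comparator. It also bounds the relative entropy of the biased signs. Hence even unbiased signs lead near the comparator with a probability that we can bound from below. We do this at $O(\log T)$ accuracies, and use differences between runs as features.

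For the lower bounds we return to the Euclidean ball. Call a bound $B(u_{1:T})$ *reversible* if some algorithm achieves it when the rounds are played in the order $T,T-1,\dots,1$.

Suppose a bound combines fixed features with a static regret guarantee that ignores the order of the gradients. Then it is reversible, because the features can be read backward. This covers scalar, matrix and kernel features, including the fixed-feature, linear-loss bounds of [ZCP23, JO24, JROC25] maximized over the gradients. The exact regret of Algorithm 1 is also reversible, by Eq. (4) below.

**Theorem 3 (The benefit of data dependence).** *For all $1\le d\le T$ there is a set $U$ of length-$T$ sequences of unit vectors in $\mathbb R^d$ such that:*

1. *Every reversible bound satisfies $\max_{u\in U}B(u)\ge T$.*
2. *Some causal dictionary with fewer than $2d$ features and total weight at most $\sqrt T$ satisfies $\max_{u\in U}\mathcal C_{\mathcal H}(u)\le CT/\sqrt d$.*

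By Lemma 2, part 2 gives a $16\sqrt T$-safe algorithm with regret $O(T/\sqrt d)$ on $U$. Since $\sqrt T\le T/\sqrt d$, the factor $\sqrt d$ in Theorem 1 is optimal. At $d=T$, the two rates are $\sqrt T$ and $T$.

The members of $U$ are observations of the doubling map from an unknown initial state. These orbits merge as time passes, and an order-blind guarantee cannot exploit that. This is consistent with the exact static reformulation in [JO24]. There, the $t$-th lifted gradient must lie in the $t$-th block, and the static guarantees discard this constraint.

**Theorem 4 (The logarithm is necessary).** *For every $T\ge1600$ and $d=2^T$, there are a set $U$ and a 2-safe algorithm with regret at most $4$ on $U$, such that every causal dictionary satisfies $\max_{u\in U}\mathcal C_{\mathcal H}(u)\ge(\log T)/C$.*

Theorem 4 concerns the bound (2). It shows that the constant-factor statement of Theorem 1 has no dimension-free counterpart, even with causal features.

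## 4 Conclusion

Every unconstrained dynamic regret bound is a sparsity bound, up to a factor $\sqrt d$ with fixed features and $\log T$ with data-dependent ones. Within these factors, designing an algorithm for Lipschitz losses is the same task as designing a weighted dictionary. Two questions remain.

- Which bounds are matched by dictionaries of polynomial size?
- For causal dictionaries, our results give the factor $O(\min\{\sqrt d,\log T\})$ in the Euclidean case. Is this tight when $d$ is small?

# Appendix

**Organization.** Appendix A proves the results on fixed dictionaries. Appendix B proves Lemma 2 and Theorem 2. Appendix C proves the two lower bounds.

## A Detail on fixed dictionaries

### A.1 Proof of Lemma 1

For all real $c,S$ and all $w>0$,
$$|cS|\le4\varphi(c,w)+\frac w{\sqrt2}e^{S^2/4}.\tag{3}$$
To see this, put $\rho=|c|/w$. If $S^2\le16\log(e+\rho)$, the first term suffices. Otherwise $e^{S^2/8}\ge(e+\rho)^2\ge2\rho$. Since also $e^{S^2/8}\ge1+S^2/8\ge|S|/\sqrt2$, the second term suffices.

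The $n$-th summand of $x_t$ has norm at most $2^{t-1}w_n$, so the series converges. By telescoping,
$$\sum_{t\le T}\langle g_t,x_t\rangle=\sum_nw_n\Big(1-\mathbb E_\eta\prod_{t\le T}\big(1-\langle g_t,b_{t,n}(\eta)\rangle\big)\Big).\tag{4}$$
For $|a|\le1$ and real $s$, convexity gives
$$e^{-as}\le(1-a\tanh s)\cosh s\le(1-a\tanh s)e^{s^2/2}.$$
Let $S_n=\sum_{t\le T}\langle g_t,h_{t,n}\rangle$. The product in (4) is then at least $e^{-\eta S_n-\eta^2/2}$, whose expectation is $e^{S_n^2/4}/\sqrt2$. Thus the regret against $u=\sum_nc_nh_{1:T,n}+r$ is at most
$$\sum_n\Big(w_n-\frac{w_n}{\sqrt2}e^{S_n^2/4}+|c_nS_n|\Big)+\|r\|_1.$$
Now apply (3). ∎

### A.2 Proof of Theorem 1

Let $I$ be countable and let $\sigma=(\sigma_i)_{i\in I}$ be independent uniform signs. For $V\subset\ell_2(I)$, let $b(V)$ be the supremum of $\mathbb E\max_{v\in F}\langle\sigma,v\rangle$ over finite $F\subset V$. We use two published results.

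**Fact 1** ([BL14, Theorem 1.1], combined with the convex hull theorem in [Tal21, Section 2.11]). *If $0\in V$ and $b(V)<\infty$, there are $f_n\in\ell_2(I)$ with $\|f_n\|_2^2\le1/\log(n+1)$ such that*
$$V\subset C\,b(V)\big(B_1+\overline{\operatorname{conv}}\{\pm f_n:n\ge1\}\big).$$
*Here $B_1$ is the unit ball of $\ell_1(I)$, and the closure is in $\ell_2(I)$.*

**Fact 2** (Kahane–Khintchine inequality [LT91, Theorem 4.7]). *A finite Rademacher sum $Y$ in any normed space satisfies $\mathbb E\|Y\|\le C(\mathbb E\|Y\|^{1/2})^2$.*

Fix $k\ge1$, and set $N=2^k$ and $\lambda=N\varepsilon$. Let $U_k$ contain all $u_{1:T}$, of all lengths, with $R^{\mathcal A}_T(u)\le\lambda$. Pad them with zeros, so that $0\in U_k\subset\ell_2(\mathbb N\times\{1,\dots,d\})$.

**Step 1: the width of $N$ copies.** Play $g_t=-\sigma_t/\sqrt d$, with independent uniform $\sigma_t\in\{\pm1\}^d$. By safety,
$$W_T=\varepsilon-\sum_{t\le T}\langle g_t,x_t\rangle$$
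is a nonnegative martingale. Write $W^*(\sigma)=\sup_TW_T$. The maximal inequality gives $\mathbb P(W^*>s\lambda)\le1/(sN)$. The regret guarantee gives
$$\langle\sigma,u\rangle\le\sqrt d\,\big(\lambda+W^*(\sigma)\big)\qquad\text{for all }u\in U_k.$$

Let $V$ be the union of $N$ copies of $U_k$, placed on disjoint blocks of coordinates. For finite $F\subset V$ put $Z=\max_{v\in F}|\langle\sigma,v\rangle|$. A union bound over the blocks and over $\pm\sigma$ gives
$$\mathbb P\big(Z>\sqrt d\,\lambda(1+s)\big)\le2/s.$$
Hence $(\mathbb E\sqrt Z)^2\le C\sqrt d\,\lambda$. By Fact 2, $b(V)\le C\sqrt d\,\lambda$.

**Step 2: choosing one copy.** Apply Fact 1 to $V$, and let $f_n^i$ be the $i$-th block of $f_n$. Since $\sum_{n\le\sqrt N}\|f_n\|_2^2\le2\sqrt N$, some block $i$ satisfies
$$\sum_{n\le\sqrt N}\|f_n^i\|_2^2\le2\cdot2^{-k/2}.$$
For $n\le\sqrt N$ we have $k+\log n\le2k$. For $n>\sqrt N$ we have $k+\log n\le4\log(n+1)$. In both cases $\|f_n^i\|_2^2\le9/(k+\log n)$. Therefore
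$$h_{k,n}=\tfrac13\sqrt{k+\log n}\;f_n^i$$
has norm at most one.

Project the inclusion of Fact 1 onto block $i$. On the first $T$ rounds, convergence in $\ell_2$ implies convergence in $\|\cdot\|_1$. Also, $\|\cdot\|_1$ is at most the entrywise $\ell_1$ norm. So every $u_{1:T}\in U_k$ has finitely supported coefficients with
$$\sum_n|c_n|\sqrt{k+\log n}+\Big\|u-\sum_nc_n(h_{k,n})_{1:T}\Big\|_1<C\sqrt d\,2^k\varepsilon.\tag{5}$$

**Step 3: merging the levels.** Let $\mathcal H$ contain all $h_{k,n}$, with weights $w_{k,n}=\sqrt d\,\varepsilon2^{-k}n^{-2}$. The weights sum to at most $2\sqrt d\,\varepsilon$.

Given $u$, take the least $k\ge1$ with $R_T^{\mathcal A}(u)\le2^k\varepsilon$. Then $2^k\varepsilon\le2(R_T^{\mathcal A}(u)+\varepsilon)$. The coefficients in (5) satisfy $|c_n|/w_{k,n}\le C4^kn^2$, so
$$\varphi(c_n,w_{k,n})\le C|c_n|\sqrt{k+\log n}.$$
Substituting (5) into (1) completes the proof. ∎

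### A.3 Proof of the corollaries

**Corollary 1.** Let $P_{T,k}$ be the set of $u\in\mathbb R^T$ against which $\mathcal A$ has regret at most $2^k$ on every gradient sequence in $\{\pm1\}^T$. This is a bounded rational polytope containing zero, and it is computable from $(T,k)$.

Steps 1 and 2 above use only $\pm1$ gradients, so they apply to $P_{T,k}$ with $\varepsilon=1$. Hence some finite list of features gives (5) for every vertex. We may take $C$ to be an integer. Since (5) is strict, we may take the features $q_1,q_2,\dots$ to be distinct and rational, and the coefficients to be rational. Exhaustive search then finds such a list. By convexity, (5) holds with this list on all of $P_{T,k}$.

Given $T$, the feature $q_n$ is determined by $k$, $n$ and a program for $\mathcal A$. So $K(q_n\mid T)\le C_{\mathcal A}(k+\log n)$. Since $|c_n|\le C2^k$, enlarging $C_{\mathcal A}$ gives
$$\varphi\big(c_n,2^{-K(q_n\mid T)}\big)\le C_{\mathcal A}|c_n|\sqrt{k+\log n}.$$
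Conclude as in Step 3. ∎

**Corollary 2.** Take $\mathcal H$ from Theorem 1. Split each feature $h$, of weight $w$, into pieces $h^{(1)},\dots,h^{(D)}$ supported on the residue classes modulo $D$. Let $\rho_i=\|h^{(i)}\|_2$, so that $\sum_i\rho_i\le\sqrt D$. Replace $h$ by the features $h^{(i)}/\rho_i$ with weights $\rho_iw$, omitting the zero pieces.

Since $\varphi(\rho c,\rho w)=\rho\,\varphi(c,w)$, the bound (1) grows by a factor of at most $\sqrt D$. On the new dictionary, Algorithm 1 computes $x_t$ from $g_{t-D},g_{t-2D},\dots$ alone. ∎

## B Detail on data-dependent dictionaries

### B.1 Proof of Lemma 2

Choose one representative from each pair $\pm z$ in $\mathbb B$. Write each $\gamma\in\mathbb B$ as $\sigma z$, where $z$ is its representative, $\sigma=\pm1$ for $\gamma\ne0$, and $\sigma=0$ for $\gamma=0$.

Given $\gamma_{1:t-1}$, let $y_t(z)$ be the scalar prediction of Algorithm 1 with dictionary $\mathcal H(z_{1:t-1},z)$ and past gradients $\sigma_{1:t-1}$. Put $p_t(\gamma)=\sigma y_t(z)$. This is an odd function of $\gamma$. By Lemma 1, every sequence $\gamma_{1:T}$ satisfies
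$$\sum_t\big(p_t(\gamma_t)-\langle\gamma_t,u_t\rangle\big)\le4\,\mathcal C_{\mathcal H}(u).\tag{6}$$

Fix a finite set $\Gamma\subset2\mathbb B$ whose convex hull contains $\mathbb B$. Let $\Delta$ be the polytope of mean-zero distributions on $\Gamma$. The bilinear function
$$F(\nu,\mu)=\mathbb E_{a\sim\nu,\,b\sim\mu}\,4p_t\big((a-b)/4\big)$$
satisfies $F(\nu,\nu)=0$. By the minimax theorem, some $\mu_t\in\Delta$ has $F(\nu,\mu_t)\ge0$ for all $\nu\in\Delta$. Linear programming duality then gives $\xi_t\in\mathbb R^d$ with
$$\langle a,\xi_t\rangle\le\mathbb E_{b\sim\mu_t}4p_t\big((a-b)/4\big)\qquad\text{for all }a\in\Gamma.$$

After seeing $g_t$, draw $a_t\in\Gamma$ with mean $g_t$, and independently draw $b_t\sim\mu_t$. Set $\gamma_t=(a_t-b_t)/4\in\mathbb B$. Conditionally on the past,
$$g_t=4\,\mathbb E\gamma_t,\qquad\langle g_t,\xi_t\rangle\le4\,\mathbb Ep_t(\gamma_t).$$
For any fixed $g_{1:T}$, taking expectations in (6) gives
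$$\sum_t\langle g_t,\mathbb E\xi_t-u_t\rangle\le16\,\mathcal C_{\mathcal H}(u).$$
The unconditional mean $x_t=\mathbb E\xi_t$ depends only on $g_{1:t-1}$, so it defines the required algorithm. ∎

### B.2 Running the algorithm on random signs

Let $[a]$ denote $a$ clipped to $[-1,1]$. Put
$$\psi(a)=a[a]=\min\{a^2,|a|\},\qquad\Psi(v)=\sum_t\psi(v_t).$$
We use the elementary inequalities
$$[a]^2\le\psi(a),\qquad|a-[a]|\le\psi(a),\qquad|a|\le1+\psi(a),$$
$$\psi(2a)\le4\psi(a),\qquad\psi(a+b)\le4\psi(a)+4\psi(b).$$

Fix $T$ and $z\in\mathbb B^T$. For $\sigma\in\{\pm1\}^T$ define
$$y_t^\sigma=\big\langle z_t,\;x_t(\sigma_1z_1,\dots,\sigma_{t-1}z_{t-1})\big\rangle,$$
where $x_t(\cdot)$ is the prediction of $\mathcal A$ on the given history. This number depends only on $z_{1:t}$ and $\sigma_{1:t-1}$.

Suppose $R_T^{\mathcal A}(u)\le\lambda=256^k\varepsilon$ for an integer $k\ge1$, and let $v=z\cdot u$. Then
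$$\sum_t\sigma_t(y_t^\sigma-v_t)\le\lambda\qquad\text{for every }\sigma.\tag{7}$$

The next lemma is a sequential form of Sudakov's inequality.

**Lemma 3.** *For $p\ge1$, the set $G(p)=\{\sigma:\Psi(\tfrac p\lambda(y^\sigma-v))\le2p\}$ has at least $e^{-4p}2^T$ elements.*

*Proof.* Let $P$ be uniform on $\{\pm1\}^T$. Let $Q$ draw the signs in order, with conditional means $m_t=[\frac p\lambda(y_t^\sigma-v_t)]$. Multiply (7) by $p/\lambda$ and take the expectation under $Q$. This gives
$$\mathbb E_Q\Psi\big(\tfrac p\lambda(y^\sigma-v)\big)\le p.$$
By Markov's inequality, $Q(G(p))\ge1/2$.

A sign with mean $m$ has relative entropy at most $m^2$ from a uniform sign. By the chain rule, $\mathrm{KL}(Q\|P)\le\mathbb E_Q\sum_tm_t^2\le p$. Data processing now gives
$$\tfrac12\log\frac1{P(G(p))}\le p+\log2\le2p.\qquad∎$$

**Lemma 4.** *$\Psi(\frac k\lambda v)\le12k$.*

*Proof.* Under uniform signs, $W_t=\varepsilon-\sum_{i\le t}\sigma_iy_i^\sigma$ is a nonnegative martingale. In particular, $|y_t^\sigma|\le W_{t-1}$.

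Put $s=\lambda/\sqrt k\ge\varepsilon$. The martingale exceeds $s$ with probability at most $\varepsilon/s$. Let $\tau$ be the first time it does so, or $T$ if it never does. Then $W_\tau\le2s$, and
$$\mathbb E\sum_{t\le\tau}(y_t^\sigma)^2\le\mathbb EW_\tau^2\le2s\varepsilon.$$
Therefore
$$\mathbb P(\|y^\sigma\|_2>s)\le3\varepsilon/s=3\sqrt k\,256^{-k}<e^{-4k}.$$
By Lemma 3, some $\sigma\in G(k)$ has $\|y^\sigma\|_2\le s$. For this $\sigma$ we have $\Psi(\frac k\lambda y^\sigma)\le k$, so $\Psi(\frac k\lambda v)\le4(2k+k)$. ∎

### B.3 Proof of Theorem 2

**The dictionary.** There is one feature for each $T\ge1$, $k\ge1$, $j\ge0$ and $\sigma,\sigma'\in\{\pm1\}^T$. Write
$$\lambda=256^k\varepsilon,\qquad p_j=2^jk,\qquad\delta=y^\sigma-\mathbf 1[j\ge1]\,y^{\sigma'}.$$
In rounds $t\le T$, the feature equals
$$h_t=\frac{[p_j\delta_t/\lambda]}{8\sqrt{p_j}}.$$
It is set to zero after round $T$, and also from the first round in which its cumulative energy $\sum_sh_s^2$ would exceed one. It is thus a causal feature. Its weight is $w=\varepsilon2^{-k-j}T^{-2}4^{-T}$, and all weights sum to at most $4\varepsilon$.

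**The representation.** Fix $u_{1:T}$ and $z$, and let $v=z\cdot u$. Take the least $k\ge1$ with $R_T^{\mathcal A}(u)\le\lambda=256^k\varepsilon$. Let $J=\lceil\log_2T\rceil$.

For $0\le j\le J$, let $G_j=G(p_j)$, and let $\bar y_j$ be the average of $y^\sigma$ over $G_j$. Put $G_{-1}=\{\pm1\}^T$ and $\bar y_{-1}=0$. Then
$$v=\sum_{j=0}^J(\bar y_j-\bar y_{j-1})+(v-\bar y_J).$$
Since $p_J\ge T$, the last term has $\ell_1$ norm at most $(T+2p_J)\lambda/p_J\le3\lambda$.

Consider a pair $(\sigma,\sigma')\in G_j\times G_{j-1}$. For $j\ge1$,
$$\Psi(p_j\delta/\lambda)\le4(2p_j+8p_{j-1})=24p_j.$$
For $j=0$, Lemma 4 gives $\Psi(p_0\delta/\lambda)\le4(2k+12k)=56p_0$. Both values are below $64p_j$. So the feature is never stopped early, and
$$\Big\|\delta-\frac{8\lambda}{\sqrt{p_j}}h\Big\|_1\le64\lambda.$$
Average over all pairs in $G_j\times G_{j-1}$. This represents $\bar y_j-\bar y_{j-1}$ with error at most $64\lambda$. Each feature used has the coefficient
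$$c=\frac{8\lambda}{\sqrt{p_j}\,|G_j||G_{j-1}|}.$$

**The cost.** By Lemma 3, $c/w\le8\cdot256^k\,2^{k+j}\,T^2e^{8p_j}$. Hence $\log(e+c/w)\le C(p_j+\log T)$. The sum of $\varphi(c,w)$ over the features of level $j$ is therefore at most
$$\frac{C\lambda}{\sqrt{p_j}}\sqrt{p_j+\log T}\le C\lambda\big(1+2^{-j/2}\sqrt{\log T}\big).$$
Summing over $j\le J$ gives $\mathcal S_{\mathcal H(z)}(v)\le4\varepsilon+C\lambda\log(2T)$. This holds for every $z$, and $\lambda\le256(R_T^{\mathcal A}(u)+\varepsilon)$. ∎

## C Detail on the lower bounds

Both constructions use the standard bound $\mathbb Ee^{Y^2/4}\le\sqrt2$, valid for a Rademacher sum $Y$ of variance one.

### C.1 Proof of Theorem 3

**The class.** A *node* at time $t$ is a string $\omega\in\{\pm1\}^{T-t}$. Its successor is obtained by deleting its first sign. Each $\sigma\in\{\pm1\}^T$ defines the path $\omega_t=\sigma_{t+1:T}$, for $1\le t\le T$. We attach a unit vector $v(\omega)$ to each node, and let $U$ consist of the sequences
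$$u_t^\sigma=\sigma_t\,v(\sigma_{t+1:T}).$$
The node at time $s$ determines $u^\sigma_t$ for all $t>s$.

We choose the vectors so that the following holds for any $d$ paths. If $\Omega_t$ is the set of their nodes at time $t$, then
$$\sum_t\Lambda_t\le27T,\qquad\text{where }\Lambda_t=\Big\|\sum_{\omega\in\Omega_t}v(\omega)v(\omega)^\top\Big\|_{\rm op}.\tag{8}$$

To see that this is possible, draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. The unit sphere has a $1/4$-net of at most $9^d$ points, and $\Lambda_t$ is at most twice the maximum of $\sum_{\omega\in\Omega_t}\langle z,v(\omega)\rangle^2$ over this net. So
$$\mathbb Ee^{d\Lambda_t/8}\le9^d2^{d/2}\le13^d.$$
The $\Lambda_t$ are independent, and there are at most $2^{dT}$ choices of paths. Thus (8) fails for some choice with probability at most $(26e^{-27/8})^{dT}<1$.

**Part 1.** Play the rounds in the order $T,\dots,1$. When round $t$ is reached, the environment has already chosen $\sigma_{t+1:T}$. It picks $\sigma_t$ so that $g_t=-\sigma_tv(\sigma_{t+1:T})$ satisfies $\langle g_t,x_t\rangle\ge0$. The algorithm's total loss is nonnegative, while the loss of $u^\sigma$ is $-T$.

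**Part 2.** Given directions $z$, define the *energy* of a node $\omega$ at time $t$ as $\langle z_t,v(\omega)\rangle^2$. A *segment* is a run of consecutive nodes of a path, and its energy is the sum over its nodes. Let $I=\lfloor\log_2d\rfloor$, and let $\theta_i=27T2^{-i}\ge1$ for $0\le i\le I$.

We define checkpoints recursively in time. A node is an *$i$-checkpoint* if it ends a segment of energy greater than $\theta_i$ whose other nodes are not $i$-checkpoints. Call such a segment its witness. At time $t$, this property depends only on $z_{1:t}$.

Witnesses of distinct $i$-checkpoints are disjoint. Indeed, two segments that share a node coincide from then on, until one of them ends. So either they end at the same node, or one contains an $i$-checkpoint before its last node.

It follows that there are fewer than $2^i$ $i$-checkpoints. Otherwise $2^i\le d$ disjoint witnesses would have total energy above $27T$, contradicting (8). In particular, there is no $0$-checkpoint.

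A segment with no $i$-checkpoint before its last node has energy at most $\theta_i+1\le2\theta_i$.

Now define one feature for each $1\le i\le I$ and $1\le n<2^i$. List the $i$-checkpoints by time, breaking ties lexicographically. The feature is zero up to and including the time $s$ of the $n$-th one. That node determines the later nodes and the later values $u_t$. For $t>s$ the feature equals
$$\langle z_t,u_t\rangle/\sqrt{2\theta_{i-1}},$$
up to and including the next $(i-1)$-checkpoint on this path, or until time $T$ if there is none. It is zero afterward.

These are causal features, and there are fewer than $2d$ of them. Give each feature of level $i$ the weight $4^{-i}\sqrt T$. The total weight is at most $\sqrt T$.

To represent $z\cdot u^\sigma$, follow its path to the first $I$-checkpoint, then to the next $(I-1)$-checkpoint, and so on, until time $T$ is reached. Treat the first segment as reconstruction error. By Cauchy–Schwarz, its $\ell_1$ norm is at most $\sqrt{2T\theta_I}\le CT/\sqrt d$. Each later segment is one feature of some level $i$, with coefficient $\sqrt{2\theta_{i-1}}$, and each level is used at most once. Hence
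$$\mathcal C_{\mathcal H}(u^\sigma)\le\sqrt T+\frac{CT}{\sqrt d}+C\sum_{i\ge1}\sqrt{T\,i\,2^{-i}}\le\frac{CT}{\sqrt d}.\qquad∎$$

### C.2 Proof of Theorem 4

**The class.** Let $m\ge1$ be the largest integer with $40^{2m}\le T$, so that $m\ge(\log T)/C$. We use $m$ consecutive phases, where phase $j$ has length $n_j=40^{2m-j}$. Their total length is $T_0\le n_m^2\le T$. Comparators and predictions are zero after round $T_0$.

Comparators are indexed by $f\in\{0,1\}^{n_1}$. A *level-$j$ block* is the set of all $2^{n_j}$ strings with a given prefix of length $n_1-n_j$. The blocks are nested. Let $B_j(f)$ be the level-$j$ block containing $f$, and assign distinct standard basis vectors $e_B$ to the blocks of each level. Given sign vectors $X(f)\in\{\pm1\}^{T_0}$, let $U$ consist of the sequences
$$u_t^f=\frac{X_t(f)}{n_j}\,e_{B_j(f)}\qquad\text{for }t\text{ in phase }j.$$

We choose the signs so that every block $B$ and every nonempty $A\subset B$ satisfy
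$$\Big\|\frac1{|A|}\sum_{f\in A}X(f)\Big\|_2^2\le\frac{12T_0}{|A|}+4\log\frac{e|B|}{|A|}.\tag{9}$$

To see that this is possible, take independent uniform signs and put $Y=|A|^{-1/2}\sum_{f\in A}X(f)$. Then $\mathbb Ee^{\|Y\|_2^2/4}\le2^{T_0/2}$. So (9) fails for a given set of size $a$ with probability at most
$$2^{T_0/2}e^{-3T_0}(e|B|/a)^{-a}.$$
A block has at most $(e|B|/a)^a$ subsets of size $a$, and there are at most $2^{3T_0}$ pairs $(B,a)$. The total failure probability is at most $(2^{3.5}e^{-3})^{T_0}<1$.

**An algorithm with constant regret.** The *gain* of $f$ over a set of rounds is $-\sum_t\langle g_t,u_t^f\rangle$. It is at most one in each phase. Call $f$ a *leader* in phase $i$ if its total gain in the earlier phases exceeds one. Phase 1 has no leaders.

Fix $i\ge2$ and a level-$i$ block $B$. For $f\in B$, the earlier gain equals $\langle a,X(f)\rangle$, where the vector $a$ does not depend on $f$ and
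$$\|a\|_2^2\le\sum_{j<i}\frac1{n_j}\le\frac1{20n_i}.$$
Suppose the set $A$ of leaders in $B$ had size at least $T_0/n_i$. Then the right side of (9) would be at most $20n_i$. By Cauchy–Schwarz, the average gain over $A$ would be at most one, which is impossible. So each level-$i$ block has fewer than $T_0/n_i$ leaders.

In phase $i$, predict $x_t=\sum_f\theta_{t,f}u_t^f$, where the sum is over the leaders. Different blocks use orthogonal vectors, so the map $\theta_t\mapsto x_t$ has operator norm at most $L=\sqrt{T_0/n_i^3}$. Run online gradient descent on $\theta$, starting from zero, with step size $1/(L\sqrt{n_i})$. Against every $\|\theta\|_2\le1$, its regret in this phase is at most
$$L\sqrt{n_i}=\sqrt{T_0}/n_i\le n_m/n_i.$$
These bounds sum to at most $2$. Taking $\theta=0$ shows that the algorithm is 2-safe.

Given $f$, let $i$ be the last phase in which $f$ is not a leader. Its gain through the end of phase $i$ is at most $2$. Compare with $\theta=0$ in the phases up to $i$, and with the coordinate vector of $f$ in the later ones. The regret against $u^f$ is at most $2+2=4$.

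**Causal features correlate weakly with the signs.** Use the directions $z_t^f=e_{B_j(f)}$ in phase $j$, and zero after round $T_0$. For a causal feature $h$, put
$$Z(f)=\sum_{t\le T_0}X_t(f)\,h_t(z^f_{1:t}).$$
We claim that, for uniformly random $f$,
$$\mathbb P(|Z|>7\sqrt p)\le2e^{-p}\qquad\text{for all }p\ge1.\tag{10}$$

Let $\ell$ be the largest index with $n_\ell\ge2p$, or zero if there is none. The phases after $\ell$ contain at most $4p$ rounds, so they contribute at most $2\sqrt p$ to $|Z|$. This proves (10) when $\ell=0$.

Otherwise, fix a level-$\ell$ block $B$. Through phase $\ell$, the directions are the same for all $f\in B$. So these phases contribute $\langle a,X(f)\rangle$, for one vector $a$ with $\|a\|_2\le1$. Let
$$A=\{f\in B:\langle a,X(f)\rangle>5\sqrt p\}.$$
If $|A|\ge e^{-p}|B|$, then (9) gives
$$25p<12T_0e^p2^{-n_\ell}+4(1+p)\le16+4p,$$
which is a contradiction. Here we used $T_0e^p\le n_\ell^2e^{n_\ell/2}\le2^{n_\ell}$, valid for $n_\ell\ge40$. The same argument applies to $-a$, which proves (10).

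Integrating (10) gives $\mathbb Ee^{Z^2/100}\le3$.

**Every causal dictionary pays for all phases.** Let $v^f=z^f\cdot u^f$. Each phase contributes one to $\langle X(f),v^f\rangle$, so this inner product equals $m$.

Take any representation $v^f=\sum_nc_nh_n(z^f)+r$, and let $Z_n$ be the variable $Z$ of the $n$-th feature. Applying (3) with $S=Z_n(f)/5$ gives
$$m\le\sum_n|c_nZ_n(f)|+\|r\|_1\le20\Big(\sum_n\varphi(c_n,w_n)+\|r\|_1\Big)+4\sum_nw_ne^{Z_n(f)^2/100}.$$
Take the infimum over representations, and then average over $f$. The last term averages to at most $12\sum_nw_n$. Therefore
$$m\le20\max_f\mathcal C_{\mathcal H}(u^f).\qquad∎$$
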